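# Sums of hierarchical tensors for parametric elliptic PDEs with many dominant parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniformly elliptic diffusion problems are considered whose coefficient is an affine, locally supported multilevel expansion, with about $J$ dominant parameters and infinitely many further ones whose amplitudes decay by a factor $2^{-\alpha}$ per level. Every spline wavelet Galerkin solution is shown to be approximable to accuracy $\varepsilon$, uniformly in the parameters, by a sum of $O(|\ln\varepsilon|)$ hierarchical tensors on different dimension trees, with ranks $\exp(O(|\ln\varepsilon|^{1-1/(2d)}))$. These bounds hold in every spatial dimension $d$ and for every fixed contrast, independently of $J$ and of the discretization. On the cube, for sufficiently smooth and compatible data and wavelets of sufficient order, the entire solution map can thus be represented, and computed from local stiffness integrals, at cost $J\varepsilon^{-d/\alpha-o(1)}$. This is optimal up to the $o(1)$. In contrast, for a one-dimensional model problem, separating the dominant parameters from all other variables, as in the hybrid format of Bachmayr and Yang, forces a constant exponential in $J$ at every convergence rate above $1/2$.

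*Keywords.* parametric elliptic PDEs, hierarchical tensors, short correlation length, curse of dimensionality

*Mathematics Subject Classification.* 41A46, 41A63, 65N15, 65N30

## 1. Introduction

Random coefficients in partial differential equations are commonly expanded in function series, so that the solution becomes a function of infinitely many scalar parameters. We study the approximation of this function for the diffusion problem

$$-\nabla\cdot\bigl(a(y)\nabla u(y)\bigr)=f,\qquad a(y)=\bar a+\sum_{j\in\mathcal I}y_j\theta_j,\qquad y\in Y=[-1,1]^{\mathcal I},\tag{1.1}$$

on a domain $D\subseteq(0,1)^d$. Here $u(y)\in V=H^1_0(D)$, with $\|v\|_V=\|\nabla v\|_{L_2}$, and $f\in V'$. We assume throughout that

$$0<a_-\le\bar a-\sum_j|\theta_j|,\qquad \bar a+\sum_j|\theta_j|\le a_+\qquad\text{a.e. in }D.\tag{1.2}$$

In a multilevel expansion of a field with correlation length $2^{-\ell_0}$, about $J=2^{d\ell_0}$ *dominant parameters* have the same amplitude. They are followed by *tail parameters*, whose amplitudes decrease by a factor $2^{-\alpha}$ from one level to the next. Sparse polynomial expansions exploit this decay, but their constants may grow rapidly with $J$. Low-rank tensor formats, on the other hand, often cope well with equally important parameters.

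Bachmayr and Yang [8] asked whether low-rank representations can remove the exponential dependence on $J$ while retaining the asymptotic efficiency of sparse expansions. They proposed a hybrid format of the form

$$u(x,y)\approx\sum_{l=1}^r v_l(x,y_{\rm tail})\,w_l(y_{\rm dom}),\tag{1.3}$$

with sparse expansions of the $v_l$ and a hierarchical tensor representation of the $w_l$. Their adaptive solver is quasi-optimal under assumptions on approximability in this format, and the approximability itself is left open.

We answer their question for locally supported expansions. There are two main results.

1. A short sum of hierarchical tensors achieves both goals. Under the regularity conditions of Proposition 9, accuracy $\varepsilon$ in $L_\infty(Y,V)$ is reached with
$$J\,\varepsilon^{-d/\alpha}\exp\bigl(C|\ln\varepsilon|^{\vartheta}\bigr),\qquad\vartheta=1-\frac1{2d},\tag{1.4}$$
coefficients and operations, where $C$ does not depend on $J$ (Theorem 10). Neither $\alpha$ nor $a_+/a_-$ needs to be small. The factor $J\varepsilon^{-d/\alpha}$ is in general necessary (Proposition 11).

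2. The format (1.3) does not achieve both goals. For a one-dimensional model of the kind tested in [8], a mean-square error bound $C_Jr^{-s}$ with $s>\frac12$ requires $C_J\ge e^{cJ}$ (Theorem 12).

### 1.1. A representation with several dimension trees

We give each parameter and each spatial basis function its own tensor mode. These modes are grouped by their location in $D$, whether they are dominant or not. A hierarchy of dyadic cubes then defines a dimension tree. We use $O(|\ln\varepsilon|)$ translates of this hierarchy, with one hierarchical tensor for each, and call the sum a *forest*.

The core of the paper is Theorem 7, which requires no spatial regularity. It states that a Galerkin solution with any finite set $\Lambda$ of wavelets and any finite set $I$ of parameters has a forest approximation of size $(\#\Lambda+\#I)\,\varepsilon^{-o(1)}$. Up to the last factor, the whole solution map takes no more storage than one coefficient and one solution.

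### 1.2. Relation to existing works

Sparse polynomial approximations of (1.1) were analyzed in [12], and for locally supported $\theta_j$ in [6]. For $\alpha\le1$, the fully discrete mean-square error estimates of [5] give every rate below $\alpha/d$ if $d\ge2$, and below $2\alpha/3$ if $d=1$. An adaptive method realizing such rates is given in [7]. These results concern asymptotic rates for a fixed expansion. The bound (1.4) gives every rate below $\alpha/d$ in the uniform norm, with linear dependence on $J$.

For $J$ equally important parameters, truncated Neumann series give the general rank bound $\binom{J+k}{k}$ with $k\sim|\ln\varepsilon|$. Improvements for particular partitions are obtained in [3], and limitations of low-rank formats for infinitely many parameters in [4]. The recent analysis of sparse tensor trains in [13] rests on weighted summability of Legendre coefficients.

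Our construction uses several known ideas. Rank bounds are derived from iterative methods in [19]. Closest to our argument is the area law of Arad, Kitaev, Landau and Vazirani [1] for spin chains, adapted to linear nearest neighbor systems in [14]. There, each term of an operator polynomial is assigned to a cut that it crosses rarely. We need such an assignment in several spatial dimensions and on all scales at once. For this we use the shifting technique of geometric approximation algorithms [17, 2], with diagonal shifts of odd denominator as in [10]. The elimination in Section 4 is a form of nested dissection [15]. Sums of tensor trains with different variable orders have been studied in algebraic complexity; see, for example, [18].

### 1.3. Outline

Section 2 contains the assumptions and the definition of forests. In Section 3, we expand Galerkin solutions as sums over walks and distribute the walks among shifted grids. In Section 4, we show that each part has small ranks in the tree of its grid and derive the complexity bounds. The lower bounds are proved in Section 5.

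## 2. Low-rank approximations for multilevel problems

### 2.1. Basis expansion

Fix $B\ge1$. All cubes below are axis-parallel. A family of functions $\varphi_v$ with levels $|v|\in\mathbb N_0$ is called *local* if there are nonempty compact sets $S_v\subseteq[0,1]^d$ such that

- $\varphi_v$ vanishes outside $S_v$, and $\operatorname{diam}S_v\le B2^{-|v|}$;
- every cube of side length $2^{-\ell}$ meets at most $B$ sets $S_v$ with $|v|=\ell$.

**Assumption 1.** The family $(\theta_j)_{j\in\mathcal I}$ is local, (1.2) holds, and for some $\alpha>0$ and $\ell_0\in\mathbb N_0$,
$$\|\theta_j\|_{L_\infty}\le B2^{-\alpha n_j},\qquad n_j=\bigl||j|-\ell_0\bigr|.$$

We set $J=2^{d\ell_0}$.

**Assumption 2.** The family $(\psi_\lambda)_{\lambda\in\mathcal S}$ is local and is a Riesz basis of $V$ with constants $c_\Psi\le C_\Psi$. For every cube $Q$ of side length $2^{-\ell}$, the functions $\nabla\psi_\lambda|_{Q\cap D}$ with $|\lambda|\le\ell$ span a space of dimension at most $B$.

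The last condition holds for piecewise polynomial wavelets on nested quasi-uniform meshes. In particular, the usual spline wavelets of any order on the cube satisfy Assumption 2; see [11].

In Sections 2–4, both assumptions are in force. Unless stated otherwise, constants $C$ depend only on $d,\alpha,B,a_\pm,c_\Psi,C_\Psi$. They never depend on $J$.

Let $\Lambda\subset\mathcal S$ and $I\subset\mathcal I$ be finite. We assume $0\notin\mathcal I$, put $\theta_0=\bar a$ and $y_0=1$, and define
$$\mathbf A_j=\Bigl(\int_D\theta_j\nabla\psi_\lambda\cdot\nabla\psi_{\lambda'}\,dx\Bigr)_{\lambda,\lambda'\in\Lambda},\qquad\mathbf f=\bigl(\langle f,\psi_\lambda\rangle\bigr)_{\lambda\in\Lambda}.$$
The Galerkin solution $u_{\Lambda,I}(y)\in V_\Lambda=\operatorname{span}\{\psi_\lambda:\lambda\in\Lambda\}$ has the coefficient vector $\mathbf u(y)=(\mathbf A_0+\sum_{j\in I}y_j\mathbf A_j)^{-1}\mathbf f$. By Céa's lemma and stability with respect to the coefficient,

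$$\|u(y)-u_{\Lambda,I}(y)\|_V\le C\operatorname{dist}_V(u(y),V_\Lambda)+C\|f\|_{V'}\Bigl\|\sum_{j\in\mathcal I\setminus I}|\theta_j|\Bigr\|_{L_\infty}.\tag{2.1}$$

### 2.2. Hierarchical tensors and forests

We introduce an auxiliary variable $g_\lambda$ for each $\lambda\in\Lambda$ and identify $\tilde u(y)=\sum_\lambda\tilde{\mathbf u}_\lambda(y)\psi_\lambda$ with

$$U(y,g)=\sum_{\lambda\in\Lambda}g_\lambda\,\tilde{\mathbf u}_\lambda(y).\tag{2.2}$$

The variables of $U$ are indexed by the disjoint union $\mathcal N=\Lambda\sqcup I$, whose elements we call *sites*.

A *hierarchical representation of rank $r$* of a polynomial [16] consists of a binary tree whose leaves are distinct variables, and of a list of at most $r$ polynomials at each node. The list at a leaf consists of the first powers $1,y_j,y_j^2,\dots$ or $1,g_\lambda,g_\lambda^2,\dots$ of its variable. At any other node, each member is a linear combination of products of one member from each child. The represented polynomial is a linear combination of the members at the root. Variables on which it does not depend may be omitted.

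A *forest with $m$ trees and rank $r$* for $\tilde u$ is a decomposition $U=\sum_{\tau=0}^{m-1}U_\tau$ in which each $U_\tau$ has a hierarchical representation of rank $r$ on its own tree. Its *size* is the total number of coefficients, which is at most $m\,r^3\,\#\mathcal N$.

One pass through the trees evaluates $U$. A reverse pass gives its gradient in $g$ [9], that is, all $\tilde{\mathbf u}_\lambda(y)$. Both take time proportional to the size. Since the factors in each product depend on disjoint sets of variables, one may also integrate at the leaves. Legendre coefficients of $\tilde u$, and conditional expectations under product measures, are therefore obtained in the same way.

## 3. Splitting of Galerkin solutions

Throughout Sections 3 and 4, we fix $\Lambda$, $I$ and an integer $k\ge2$, which will be proportional to $|\ln\varepsilon|$.

### 3.1. Expansion in walks

A *walk* is a sequence $W=(\lambda_0,j_1,\lambda_1,\dots,j_n,\lambda_n)$ with $n\ge0$, $\lambda_i\in\Lambda$ and $j_i\in I\cup\{0\}$. Its value is
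$$\operatorname{val}(W)=g_{\lambda_0}\,\mathbf f_{\lambda_n}\prod_{i=1}^n\bigl(-y_{j_i}(\mathbf A_{j_i})_{\lambda_{i-1},\lambda_i}\bigr).$$
The sites of $W$ are the $\lambda_i$ and the nonzero $j_i$, counted with multiplicity. For a function $\sigma$ on $\mathcal N$, we write $\sigma(W)$ for its sum over the sites of $W$.

Let $\iota$ be the indicator function of $\Lambda$, and define weights $w(\lambda)=1$ and $w(j)=1+n_j$.

**Lemma 1.** *There exist $\rho>1$ and $\omega>0$, depending on the same quantities as $C$, such that the function $\tilde u$ associated by (2.2) with*

$$U=\sum_{W:\;w(W)\le k}\omega^{\iota(W)}\binom{\iota(W)+k-w(W)}{\iota(W)}\operatorname{val}(W)\tag{3.1}$$

*satisfies $\sup_{y\in Y}\|u_{\Lambda,I}(y)-\tilde u(y)\|_V\le C\rho^{-k}\|f\|_{V'}$.*

*Proof.* A point lies in at most $2B$ sets $S_j$ with a given value of $n_j$. For $\rho$ close enough to $1$, we thus have
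$$\sum_{j\in I}(\rho^{w(j)}-1)|\theta_j|\le2B^2\sum_{n\ge0}(\rho^{1+n}-1)2^{-\alpha n}\le a_-/2.$$
For $y\in Y$ and complex $|t|\le\rho$, the coefficient $\bar a+\sum_{j\in I}t^{w(j)}y_j\theta_j$ then has real part at least $a_-/2$ and modulus at most $2a_+$. Its stiffness matrix $\mathbf G(t)$ satisfies
$$\operatorname{Re}\langle\mathbf G(t)\mathbf v,\mathbf v\rangle\ge\gamma\|\mathbf v\|^2,\qquad\|\mathbf G(t)\|\le\Gamma,$$
where $\gamma=c_\Psi^2a_-/2$ and $\Gamma=2C_\Psi^2a_+$. With $\omega=\gamma/\Gamma^2$, it follows that $\|\mathbf I-\omega\mathbf G(t)\|^2\le1-\gamma^2/\Gamma^2$.

Decrease $\rho$ so that $\rho^2(1-\gamma^2/\Gamma^2)<1$. Then
$$\mathbf v(t)=\omega t\,\bigl(\mathbf I-t(\mathbf I-\omega\mathbf G(t))\bigr)^{-1}\mathbf f$$
is holomorphic and bounded by $C\|f\|_{V'}$ for $|t|\le\rho$, and $\mathbf v(1)=\mathbf u(y)$. By Cauchy's estimates, its Taylor polynomial of degree $k$ has error at most $C\rho^{-k}\|f\|_{V'}$ at $t=1$.

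For small $|t|$,
$$g\cdot\mathbf v(t)=\sum_{n\ge0}\Bigl(\frac{\omega t}{1-t}\Bigr)^{n+1}g\cdot(-\mathbf G(t))^n\mathbf f=\sum_W\frac{\omega^{\iota(W)}t^{w(W)}}{(1-t)^{\iota(W)}}\operatorname{val}(W).$$
Adding the coefficients of $t^0,\dots,t^k$ gives (3.1). ∎

### 3.2. Shifted dyadic cubes

Put $\bar B=2d(B+1)$, let $m=3^p$ be the smallest power of three with $m\ge\bar Bk$, and set

$$h=\Bigl\lfloor\frac{\log_2k}{2d-1}\Bigr\rfloor,\qquad H=\lceil\log_2m\rceil,\qquad b=\lfloor\bar Bk2^{-h}\rfloor.\tag{3.2}$$

For $\tau\in\{0,\dots,m-1\}$, the *$\tau$-cubes* of level $\ell\ge-1$ are
$$2^{-\ell}\bigl(n+[0,1)^d\bigr)-\frac\tau m(1,\dots,1),\qquad n\in\mathbb Z^d.$$
Each is the disjoint union of $2^d$ children. The cube with $\ell=-1$ and $n=0$ contains $[0,1]^d$ and is called the *root*.

The *owner* $Q_\tau(v)$ of a site $v$ is the smallest $\tau$-cube of level at most $|v|$ that contains $S_v$. Let $\delta_\tau(v)\ge0$ be $|v|$ minus the level of the owner. This number is large when a small support is cut by the boundary of a much larger cube. We penalize such sites by
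$$\beta_\tau(v)=\begin{cases}0,&\delta_\tau(v)\le h,\\1,&h<\delta_\tau(v)\le H,\\b+1,&\delta_\tau(v)>H.\end{cases}$$

**Lemma 2.** *Every walk with $w(W)\le k$ satisfies $\frac1m\sum_{\tau}\beta_\tau(W)<b+1$.*

*Proof.* Enclose $S_v$ in a product of $d$ closed intervals of length $B2^{-|v|}$. Suppose that $\delta_\tau(v)>i\ge0$. Then $\ell=|v|-i\ge0$, and $S_v$ lies in no $\tau$-cube of level $\ell$. Hence one of the intervals, after dilation by $2^\ell$, meets $\mathbb Z-2^\ell\tau/m$.

Since $m$ is odd, the $m$ sets $\mathbb Z-2^\ell\tau/m$ are disjoint subsets of $\frac1m\mathbb Z$. An interval of length $B2^{-i}$ meets at most $mB2^{-i}+1$ of them. The proportion of shifts with $\delta_\tau(v)>i$ is therefore at most $d(B2^{-i}+1/m)$.

This is at most $\frac12\bar B2^{-h}$ for $i=h$, and at most $\bar B/(2m)\le1/(2k)$ for $i=H$. As $W$ has at most $k$ sites, the average of $\beta_\tau(W)$ is at most $\frac12\bar Bk2^{-h}+\frac12(b+1)<b+1$. ∎

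### 3.3. Assignment of walks to shifts

By Lemma 2, every walk in (3.1) has a shift with penalty at most $b$. The rule that chooses this shift must itself have low rank. Comparing all $m$ penalties would require too much information, so we use a search involving only $O(\ln k)$ additive quantities.

**Proposition 3.** *The polynomial (3.1) can be written as $U=\sum_{\tau=0}^{m-1}U_\tau$ with*

$$U_\tau=\sum_W\Phi_\tau\bigl(\boldsymbol\sigma(W)\bigr)\operatorname{val}(W).\tag{3.3}$$

*Here $\boldsymbol\sigma=(\sigma_0,\dots,\sigma_{3p+2}):\mathcal N\to\mathbb N_0^{3p+3}$ depends on $\tau$, with $\sigma_0=w$ and $\sigma_1=\beta_\tau$. The function $\Phi_\tau$ is explicit and is supported in $\prod_i\{0,\dots,K_i\}$, where $K_0=k$, $K_1=b$, and $K_i=km(b+1)$ for $i\ge2$.*

*Proof.* Let $w(W)\le k$. Split $\{0,\dots,m-1\}$ into three consecutive blocks of equal length. Select the first block on which the sum of the penalties of $W$ is minimal, and repeat inside this block. After $p$ steps, a single shift $\tau(W)$ remains. The average penalty never increases in this process, so $\beta_{\tau(W)}(W)\le b$ by Lemma 2.

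Let $U_\tau$ be the part of (3.1) with $\tau(W)=\tau$. For fixed $\tau$, this condition is decided by the sums over the $3p$ blocks examined on the way to $\tau$. Let $\sigma_3,\dots,\sigma_{3p+2}$ be the sums of the functions $\beta_{\tau'}$ over these blocks, and let $\sigma_2=\iota$. Then the coefficient of $\operatorname{val}(W)$ in $U_\tau$ is a function of $\boldsymbol\sigma(W)$, and it vanishes unless $\sigma_i(W)\le K_i$ for all $i$. ∎

## 4. Low-rank construction and complexity

In Sections 4.1 and 4.2, the shift $\tau$ is fixed, and "cube" means a $\tau$-cube contained in the root. Sites with $\beta_\tau(v)>b$ or $w(v)>k$ do not contribute to (3.3), and we delete them from $\Lambda$ and $I$. All remaining sites satisfy $\delta_\tau(v)\le H$.

### 4.1. Sites near the boundary of a cube

To keep track of $\boldsymbol\sigma$, we compute in the truncated polynomial ring
$$R=\mathbb R[\zeta_0,\dots,\zeta_{3p+2}]\big/\bigl(\zeta_i^{2K_i+1}:0\le i\le3p+2\bigr),\qquad\dim R\le\exp(C\ln^2k).$$
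Set $\xi_v=\zeta^{\boldsymbol\sigma(v)}\in R$. By (3.3), $U_\tau$ is a linear combination of the coefficients, with respect to $\zeta$, of the finite sum

$$\mathcal U=\sum_W\zeta^{2\boldsymbol\sigma(W)}\operatorname{val}(W)\in R[y,g].\tag{4.1}$$

The exponents are doubled so that the weight $\xi_\lambda^2$ of a wavelet can be shared between its two neighboring factors in a walk.

A monomial in $y,g$ with exponents $\nu_v$ is *admissible* if $\prod_v\xi_v^{\nu_v}\ne0$. This implies
$$\sum_v\nu_vw(v)\le2k,\qquad\sum_v\nu_v\beta_\tau(v)\le2b.$$
Divisors of admissible monomials are admissible.

We will use the following count. Suppose that $N'\le C(h+1)^24^{h(d-1)}$ and $N''\le Ck^{2d}$. The number of monomials in $N'+N''$ symbols that have total degree at most $2k$, and degree at most $2b$ in the last $N''$ symbols, is by (3.2) at most

$$(2k+1)^{N'}(N''+1)^{2b}\le\exp\bigl(Ck^{1-\frac1{2d-1}}\ln^3k\bigr)\le\exp(Ck^\vartheta).\tag{4.2}$$

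Let $Q$ be a cube of level $\ell$. A site $v$ is *inner* for $Q$ if $Q_\tau(v)\subseteq Q$. It is *outer* if it is not inner and $S_v\cap Q\ne\emptyset$. An outer site is called

- *coarse* if $|v|<\ell-1$,
- *shallow* if $\ell-1\le|v|<\ell+h$,
- *deep* if $|v|\ge\ell+h$.

**Lemma 4.** *For every cube $Q$, the following statements hold.*

*(i) There are at most $C(h+1)2^{h(d-1)}$ shallow sites and at most $Ck^d$ deep sites. Every deep site has $\beta_\tau(v)=1$.*

*(ii) Every site owned by $Q$ is shallow or deep for some child of $Q$. Every outer site of a child is owned by $Q$ or is outer for $Q$.*

*(iii) There are at most $\exp(Ck^\vartheta)$ admissible monomials in the variables owned by $Q$. The same bound holds for admissible monomials in the outer parameters $y_j$ of $Q$.*

*Proof.* (i) The owner of an outer site meets $Q$ without being contained in it, so it strictly contains $Q$. Thus $\delta_\tau(v)>|v|-\ell$. This gives $|v|<\ell+H$ for all outer sites, and $\beta_\tau(v)=1$ for deep ones.

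If $v$ is outer and $|v|=\ell+i$ with $i\ge0$, then $S_v\not\subseteq Q$. Hence $S_v$ meets the $B2^{-|v|}$-neighborhood of $\partial Q$, which is covered by $C2^{i(d-1)}$ cubes of side length $2^{-|v|}$. By locality, there are at most $C2^{i(d-1)}$ such sites. There are at most $C$ outer sites on level $\ell-1$. Summing over the levels proves (i).

(ii) A site owned by $Q$ has level at least $\ell$, meets some child, and is inner for none. The owner of an outer site of a child strictly contains that child, and therefore contains $Q$.

(iii) By (i), (ii) and (4.2), only the coarse parameters remain to be considered. At most $2B$ of them have any given weight. For $t>0$, the number of monomials in them of total weight at most $2k$ is thus bounded by
$$e^{2kt}\prod_{n\ge1}(1-e^{-nt})^{-2B}\le\exp\Bigl(2kt+\frac{B\pi^2}{3t}\Bigr).$$
For $t=k^{-1/2}$, this is at most $\exp(C\sqrt k)\le\exp(Ck^\vartheta)$. ∎

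### 4.2. Elimination of inner sites

We use matrices over $R[y,g]$ indexed by $\Lambda\cup\{*\}$, where $*$ marks the two ends of a walk. For a cube $Q$ and $\lambda,\lambda'\in\Lambda$, let
$$\mathbf B_Q[\lambda,\lambda']=-\int_{Q\cap D}\Bigl(\bar a+\sum_{j\in I}\xi_j^2y_j\theta_j\Bigr)\nabla\psi_\lambda\cdot\nabla\psi_{\lambda'}\,dx.$$
For inner $\lambda$, set $\mathbf B_Q[*,\lambda]=g_\lambda$ and $\mathbf B_Q[\lambda,*]=\mathbf f_\lambda$. All remaining entries are zero. Let $\mathbf Z_Q$ be diagonal, with entry $\xi_\lambda^2$ for inner $\lambda$ and zero otherwise. We define

$$\mathbf T_Q=\mathbf B_Q(\mathbf I-\mathbf Z_Q\mathbf B_Q)^{-1}=\sum_{n=0}^k\mathbf B_Q(\mathbf Z_Q\mathbf B_Q)^n.\tag{4.3}$$

The series terminates because $\zeta_0^2$ divides $\mathbf Z_Q$. For the root, all sites are inner, and multiplying out gives $\mathbf T_Q[*,*]=\mathcal U$.

Below, $Q'$ runs over the children of $Q$. We write
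$$\mathbf B_Q=\mathbf B_Q^\circ+\sum_{Q'}\mathbf B_{Q'},\qquad\mathbf Z_Q=\mathbf Z_Q^\circ+\sum_{Q'}\mathbf Z_{Q'}.$$
Then $\mathbf B_Q^\circ$ contains only the entries $g_\lambda$ and $\mathbf f_\lambda$, and $\mathbf Z_Q^\circ$ only the entries $\xi_\lambda^2$, for $\lambda$ owned by $Q$.

**Lemma 5.** *With $\mathbf C_Q=\mathbf B_Q^\circ+\sum_{Q'}\mathbf T_{Q'}$, we have $\mathbf T_Q=\mathbf C_Q(\mathbf I-\mathbf Z_Q^\circ\mathbf C_Q)^{-1}$.*

*Proof.* If $\lambda$ is inner for $Q'$, then its row and column vanish in $\mathbf B_Q^\circ$ and in $\mathbf B_{Q''}$ for every other child $Q''$. With $\mathbf Z'=\sum_{Q'}\mathbf Z_{Q'}$, it follows that
$$\mathbf B_Q(\mathbf Z'\mathbf B_Q)^n=\sum_{Q'}\mathbf B_{Q'}(\mathbf Z_{Q'}\mathbf B_{Q'})^n,\qquad n\ge1.$$
Hence $\mathbf C_Q=\mathbf B_Q(\mathbf I-\mathbf Z'\mathbf B_Q)^{-1}$. Consequently
$$(\mathbf I-\mathbf Z_Q^\circ\mathbf C_Q)(\mathbf I-\mathbf Z'\mathbf B_Q)=\mathbf I-\mathbf Z_Q\mathbf B_Q,$$
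which implies the claim. ∎

Only few entries of $\mathbf T_Q$ are needed outside $Q$. By Assumption 2, we can select at most $B$ coarse wavelets whose gradients span, on $Q\cap D$, those of all coarse wavelets. Let $\mathcal L_Q$ consist of the selected indices, all shallow and deep wavelet indices, and $*$. With $\ell$ the level of $Q$, put
$$\eta^Q_*=1,\qquad\eta_\lambda^Q=\begin{cases}\zeta_0,&|\lambda|<\ell-1,\\\xi_\lambda,&|\lambda|\ge\ell-1.\end{cases}$$
The *generators* of $Q$ are the polynomials

$$\eta_\lambda^Q\,\eta_{\lambda'}^Q\,\mathbf T_Q[\lambda,\lambda'],\qquad\lambda,\lambda'\in\mathcal L_Q.\tag{4.4}$$

They have three properties.

**(a)** *For any $\lambda,\lambda'\in\Lambda\cup\{*\}$ that are not inner, the expression (4.4) is a real linear combination of generators.* Indeed, for a wavelet that is not inner, the corresponding row and column of $\mathbf B_Q$ depend linearly on $\nabla\psi_\lambda|_{Q\cap D}$. By (4.3), so do those of $\mathbf T_Q$. They vanish if $S_\lambda\cap Q=\emptyset$, and all coarse wavelets have the same multiplier $\zeta_0$.

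**(b)** *Each generator is divisible by $\zeta_0$, and also by $\zeta_1$ if one of its indices is deep.* This follows from Lemma 4(i) and $\mathbf B_Q[*,*]=0$.

**(c)** *Each generator is a polynomial over $R$ in the $\xi_jy_j$ with $j$ inner or outer, and the $\xi_\lambda g_\lambda$ with $\lambda$ inner.* This is read off from (4.3). Thus products of generators contain only admissible monomials in $y,g$.

Call a monomial $M$ in the generators *admissible* if it has at most $2k$ factors, of which at most $2b$ have a deep index. All other monomials in the generators vanish by (b). By (c), each admissible $M$ has a unique expansion

$$M=\sum_{\mathbf i,\nu}\zeta^{\mathbf i}\,y^\nu\,X^Q_{M,\mathbf i,\nu}.\tag{4.5}$$

Here $\zeta^{\mathbf i}$ runs over the monomial basis of $R$, and $y^\nu$ over the admissible monomials in the outer parameters. The $X^Q_{M,\mathbf i,\nu}$ are real polynomials in the inner variables of $Q$. Let $\mathcal X_Q$ be the list of all these polynomials. Lemma 4, (4.2) and the bound on $\dim R$ give

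$$\#\mathcal X_Q\le\exp(Ck^\vartheta).\tag{4.6}$$

**Lemma 6.** *Every member of $\mathcal X_Q$ is a real linear combination of products $P\prod_{Q'}X_{Q'}$, where $X_{Q'}\in\mathcal X_{Q'}$ and $P$ is an admissible monomial in the variables owned by $Q$.*

*Proof.* Put $\widehat{\mathbf C}[\lambda,\lambda']=\eta^Q_\lambda\eta^Q_{\lambda'}\mathbf C_Q[\lambda,\lambda']$. For $\mu\in\Lambda$ owned by $Q$, we have $\eta_\mu^Q=\xi_\mu$. By Lemma 5, the generator (4.4) therefore equals

$$\widehat{\mathbf C}[\lambda,\lambda']+\sum_{n=1}^k\ \sum_{\mu_1,\dots,\mu_n\text{ owned by }Q}\widehat{\mathbf C}[\lambda,\mu_1]\,\widehat{\mathbf C}[\mu_1,\mu_2]\cdots\widehat{\mathbf C}[\mu_n,\lambda'].\tag{4.7}$$

No index in (4.7) is inner for a child, and $\eta^{Q'}_\mu$ divides $\eta^Q_\mu$ for all $\mu$. By (a), each factor is an $R$-linear combination of $1$, the $\xi_\mu g_\mu$ with $\mu$ owned by $Q$, and generators of the children.

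An admissible $M$ is thus an $R$-linear combination of products of a monomial in the owned $g_\mu$ and one admissible monomial in the generators of each child. Insert (4.5) for the children. By Lemma 4(ii), their outer parameters are owned by $Q$ or outer for $Q$. This expresses $M$ as a real linear combination of terms
$$\zeta^{\mathbf i}\,y^\nu\,P\prod_{Q'}X_{Q'},$$
with $y^\nu$ a monomial in the outer parameters and $P$ a monomial in the owned variables.

The $X_{Q'}$ depend on neither group of variables. By (c), the terms containing any given non-admissible $P$ therefore sum to zero and can be dropped. Comparing the coefficients of $\zeta^{\mathbf i}y^\nu$ proves the lemma. ∎

### 4.3. Complexity

We count operations in exact real arithmetic. Unit cost is assigned to the following input data:

- the entries $\mathbf f_\lambda$;
- the integrals $\int_{Q\cap D}\theta_j\nabla\psi_\lambda\cdot\nabla\psi_{\lambda'}\,dx$ for cubes $Q$ and $j\in I\cup\{0\}$;
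- testing whether $S_v$ meets a cube, and finding the cube of a given level that contains it, if there is one.

**Theorem 7.** *Let Assumptions 1 and 2 hold, let $\Lambda$ and $I$ be finite with maximum level $L$, and let $0<\varepsilon\le\frac12$. There exists $\tilde u$ with*
$$\sup_{y\in Y}\|u_{\Lambda,I}(y)-\tilde u(y)\|_V\le\varepsilon\|f\|_{V'}$$
*that has a forest with $m$ trees and rank $r$, where*

$$m\le C|\ln\varepsilon|,\qquad r\le\exp\bigl(C|\ln\varepsilon|^{\vartheta}\bigr),\qquad\vartheta=1-\frac1{2d}.\tag{4.8}$$

*Its size is at most $(\#\Lambda+\#I)\exp(C|\ln\varepsilon|^\vartheta)$. It can be computed with at most*
$$\min\bigl\{(L+2)(\#\Lambda+\#I),\,2^{dL}\bigr\}\exp\bigl(C|\ln\varepsilon|^\vartheta\bigr)$$
*operations. The constants are independent of $J$, $\Lambda$ and $I$.*

*Proof.* Choose $k\le C|\ln\varepsilon|$ so that Lemma 1 gives the required error, and split $U$ by Proposition 3. Then $m\le Ck$.

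*Ranks.* Fix $\tau$. Call a cube *active* if it has an inner site. For any other cube, $\mathcal X_Q$ is a list of numbers. Let $r_0=\exp(Ck^\vartheta)$ be a common bound in Lemma 4(iii) and (4.6).

We treat the active cubes from fine to coarse. For an active $Q$, we first generate the admissible monomials in its owned variables by adjoining one variable at a time. Since divisors of admissible monomials are admissible, this gives a linear tree with lists of length at most $r_0$. We then adjoin the trees of the active children one at a time, retaining all products. The resulting lists have length at most $r_0^{2^d+1}$.

By Lemma 6, $\mathcal X_Q$ is a linear image of the last list. This linear map is absorbed into the coefficients at the next node above. At the root, $\mathcal U$ is a generator, so $U_\tau$ is a linear combination of the members of $\mathcal X_Q$. Hence $U_\tau$ has a hierarchical representation of rank $r_0^{2^d+1}$. This proves (4.8) and the bound on the size.

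*Operations.* Each site is either deleted or assigned to its owner after at most $H+1$ queries. The tree of active cubes has at most $\min\{(L+2)\#\mathcal N,C2^{dL}\}$ nodes.

A pass from the root downwards determines $\mathcal L_Q$ and the outer parameters for the active cubes and their children, using Lemma 4(ii). These lists have at most $Ck^d$ entries. If $Q$ has level $\ell$, the selected coarse wavelets of a child can be chosen among those selected for $Q$ and those of level $\ell-1$ that meet $Q$. This choice, and the linear relations needed in (4.7), are obtained from a Gram matrix of size at most $2B$ with weight $\bar a$.

For an inactive child, $\mathbf T_{Q'}=\mathbf B_{Q'}$, and $\mathcal X_{Q'}$ is computed directly from (4.5). For an active cube, we carry out the proof of Lemma 6 symbolically. The generators of the children are treated as indeterminates, and non-admissible monomials are discarded after each multiplication. In both cases this takes $r_0^C$ additions and multiplications of polynomials with $r_0^C$ coefficients. Summing over cubes and shifts gives the stated bound. ∎

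**Remark 8.** By Assumption 1, the set $a(Y)$ is compact in $L_\infty(D)$, so $u(Y)$ is compact in $V$. The right side of (2.1) thus tends to zero uniformly as $\Lambda$ and $I$ exhaust $\mathcal S$ and $\mathcal I$. Hence (4.8) also holds for approximations of the exact solution, with any $f\in V'$ and without smoothness of $\bar a$ or $\theta_j$.

Regularity is needed only to bound $\#\Lambda$. Let $V_L=\operatorname{span}\{\psi_\lambda:|\lambda|\le L\}$. We use the condition

$$\sup_{y\in Y}\operatorname{dist}_V\bigl(u(y),V_L\bigr)\le M_u\,2^{-s(L-\ell_0)},\qquad L\ge\ell_0.\tag{4.9}$$

For $D=(0,1)^d$, we extend $\bar a$ and $\theta_j$ evenly, and $f$ oddly, in each variable to the torus $\mathbb T=\mathbb R^d/2\mathbb Z^d$.

**Proposition 9.** *Let $D=(0,1)^d$ and let $q>\alpha$ be an integer. Assume that $f\in H^{q-1}(\mathbb T)$, that*
$$|\bar a|_{W^{i,\infty}(\mathbb T)}\le B2^{i\ell_0},\qquad|\theta_j|_{W^{i,\infty}(\mathbb T)}\le B2^{i|j|-\alpha n_j},\qquad1\le i\le q,$$
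*and that $\operatorname{dist}_V(v,V_L)\le B2^{-qL}\|v\|_{H^{q+1}(D)}$ for $v\in V\cap H^{q+1}(D)$. Then (4.9) holds with $s=\alpha$ and $M_u=C\|f\|_{H^{q-1}(\mathbb T)}$, where $C$ may also depend on $q$.*

For $\alpha<1$ one can take $q=1$, which requires only suitably scaled Lipschitz coefficient functions and $f\in L_2(D)$.

*Proof.* Normalize $\|f\|_{H^{q-1}(\mathbb T)}=1$. Since $f$ has mean zero on $\mathbb T$, we can write $f=-\nabla\cdot F$ with $\|F\|_{H^q}\le C$. The odd extension of $u=u(y)$ solves (1.1) on $\mathbb T$.

Let $\Delta$ be the difference operator with step $\mathbf h\in\mathbb R^d$, where $t=2^{\ell_0}|\mathbf h|\le1$. By locality, for $1\le i\le q$,
$$\|\Delta^ia\|_{L_\infty}\le C\sum_{n\ge0}2^{-\alpha n}\min\{1,2^nt\}^i\le Ct^{i\alpha/q}.$$
For $i=q$, the last step follows by splitting the sum at $2^nt=1$. For $i<q$, it follows from $\min\{1,2^nt\}^i\le(2^nt)^{i\alpha/q}$.

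Apply $\Delta^i$ to the equation and test with $\Delta^iu$. The discrete Leibniz rule gives
$$a_-\|\Delta^i\nabla u\|_{L_2}\le\|\Delta^iF\|_{L_2}+\sum_{l=1}^i\binom il\|\Delta^la\|_{L_\infty}\|\Delta^{i-l}\nabla u\|_{L_2}.$$
Since $\|\Delta^iF\|_{L_2}\le Ct^i$, induction yields

$$\|\Delta^i\nabla u\|_{L_2(\mathbb T)}\le Ct^{i\alpha/q},\qquad0\le i\le q.\tag{4.10}$$

Square this estimate for $i=q$ and average over $|\mathbf h|\le2^{-L}$. By Parseval's identity,
$$\sum_{n\in\pi\mathbb Z^d}\min\{1,2^{-L}|n|\}^{2q}\,|n|^2|\hat u_n|^2\le C2^{-2\alpha(L-\ell_0)}.$$
Let $v$ be the Fourier sum of $u$ over $|n|\le2^L$. It is odd and $2$-periodic in each variable, so its restriction belongs to $V$. The last estimate gives
$$\|u-v\|_V+2^{-qL}\|v\|_{H^{q+1}}\le C2^{-\alpha(L-\ell_0)},$$
and the approximation property of $V_L$ completes the proof. ∎

**Theorem 10.** *Let Assumptions 1 and 2 hold, together with (4.9) for some $s\in(0,\alpha]$. For $0<\varepsilon\le\frac12$, there exists $u_\varepsilon$ with*
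$$\sup_{y\in Y}\|u(y)-u_\varepsilon(y)\|_V\le\varepsilon\,(M_u+\|f\|_{V'})$$
*that has a forest satisfying (4.8), whose size and computational cost are at most*
$$J\,\varepsilon^{-d/s}\exp\bigl(C|\ln\varepsilon|^{\vartheta}\bigr).$$
*Here $C$ may also depend on $s$. Under the hypotheses of Proposition 9, this holds with $s=\alpha$ and with $M_u$ independent of $J$.*

*Proof.* Let $\Lambda$ and $I$ consist of all indices of level at most $L\ge\ell_0$. By (2.1), (4.9) and Assumption 1, the discretization error is at most $C(M_u+\|f\|_{V'})2^{-s(L-\ell_0)}$. Choose the smallest $L$ with $C2^{-s(L-\ell_0)}\le\varepsilon/2$. Then
$$\#\Lambda+\#I\le C2^{dL}\le CJ\varepsilon^{-d/s},$$
and Theorem 7 with tolerance $\varepsilon/2$ gives the result. ∎

## 5. Lower bounds

We consider a family of problems on $D=(0,1)^d$ in which only the correlation length varies. Let $\phi,\chi$ be bounded functions that are positive in $D$ and zero elsewhere, with $\chi$ continuous on $\mathbb R^d$ and
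$$a_-:=1-\|\phi\|_{L_\infty}-\frac{\|\chi\|_{L_\infty}}{1-2^{-\alpha}}>0.$$
Let $\mathcal D_\ell$ be the set of unshifted dyadic subcubes of $D$ of level $\ell$. Denote by $\phi_K,\chi_K$ the copies of $\phi,\chi$ translated and dilated to $K$. We set

$$a=1+\sum_{K\in\mathcal D_{\ell_0}}y_K\phi_K+\sum_{n\ge0}2^{-\alpha n}\sum_{K\in\mathcal D_{\ell_0+n}}z_K\chi_K.\tag{5.1}$$

In this section, $y$ denotes the $J$ dominant parameters and $z$ the tail parameters. All are independent and uniformly distributed on $[-1,1]$. Assumption 1 holds uniformly in $J$, with $a_+=2$. Constants may now depend on the fixed data $\phi,\chi,f$, but not on $J$.

For $d=1$, multiples of an indicator function and of a hat function give the wavelet-type test coefficient of [8, Sec. 5.1], without truncation and with the amplitude of the first tail level kept fixed as $J$ grows. If instead $\phi$ and $\chi$ are multiples of $\prod_i\sin^{q+1}(\pi x_i)$ on $D$, and $f=\prod_i\sin(\pi x_i)$, then Proposition 9 applies uniformly in $J$ with spline wavelets of degree $q>\alpha$.

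### 5.1. Optimality of the complexity bound

**Proposition 11.** *Suppose that (5.1) satisfies the hypotheses of Proposition 9 uniformly in $J$, and that $f\ne0$. There exists $c>0$ such that, for all $N\ge J$, every $v\in L_2(Y,V)$ depending on at most $N$ parameters satisfies*
$$\|u-v\|_{L_2(Y,V)}\ge c\,(J/N)^{\alpha/d}.$$

*Proof.* Write $E=\|u-v\|_{L_2(Y,V)}$. For $\kappa\in(0,1)$ to be fixed, let $n$ be minimal with $J2^{dn}\ge N/\kappa$. Let $\mathcal K$ contain those $K\in\mathcal D_{\ell_0+n}$ for which $v$ does not depend on $z_K$, and let $\Omega$ be their union. Then $|D\setminus\Omega|\le\kappa$ and $2^{-dn}\le\kappa$.

The residual $f+\nabla\cdot(a\nabla v)$ has norm at most $2E$ in $L_2(Y,V')$. Its terms $2^{-\alpha n}z_K\nabla\cdot(\chi_K\nabla v)$, $K\in\mathcal K$, are orthogonal to each other and to the remainder. Therefore
$$12\cdot4^{\alpha n}E^2\ge\sum_{K\in\mathcal K}\|\nabla\cdot(\chi_K\nabla v)\|^2_{L_2(Y,V')}.$$

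For every vector field $G$, we have $\|\nabla\cdot(\chi_KG)\|_{V'}\le\|G\|_{L_2(K)}$. If $G$ is constant on $K$, we also have $\|\nabla\cdot(\chi_KG)\|_{V'}\ge c\|G\|_{L_2(K)}$. To see this, note that no directional derivative of $\chi$ vanishes identically in $D$. Thus $G\mapsto\|\nabla\cdot(\chi G)\|_{V'}$ is a norm on $\mathbb R^d$, and the claim follows by scaling test functions to $H^1_0(K)$.

By (4.10) with $i=1$, the field $\nabla u$ differs from its averages over the cubes of $\mathcal D_{\ell_0+n}$ by at most $C2^{-n\alpha/q}$ in $L_2(D)$. Comparing $\nabla v$ with these averages, we obtain
$$\sqrt{12}\;2^{\alpha n}E\ge c\|\nabla u\|_{L_2(Y\times\Omega)}-C2^{-n\alpha/q}-E.$$

Testing (1.1) with a fixed $\varphi\in C_c^\infty(D)$ such that $\langle f,\varphi\rangle\ne0$ gives $\|\nabla u\|_{L_1(D)}\ge c$ for all parameters. Since also $\|\nabla u\|_{L_2(D)}\le C$,
$$\|\nabla u\|_{L_2(\Omega)}\ge\|\nabla u\|_{L_1(\Omega)}\ge c-C\sqrt\kappa.$$
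For a sufficiently small fixed $\kappa$, we conclude that $E\ge c2^{-\alpha n}$. Finally, $2^{dn}\le2^dN/(\kappa J)$. ∎

The size of a forest is at least the number of its variables. For small $\varepsilon$, the factor $J\varepsilon^{-d/\alpha}$ in (1.4) is thus necessary, even for mean-square approximation.

### 5.2. Separation of dominant and tail parameters

Let $e_r$ be the distance in $L_2(Y,V)$ from $u$ to the set of functions $\sum_{l=1}^rv_l(x,z)w_l(y)$, with arbitrary factors. This bounds from below the error of the hybrid format (1.3), and also that of every polynomial expansion with $r$ terms.

**Theorem 12.** *Let $d=1$, let $a$ be given by (5.1), and let $0\ne f\in L_2(0,1)$. For every $s>\frac12$ there exists $c>0$ such that, for all sufficiently large $J$,*
$$\sup_{r\ge1}r^se_r\ge e^{cJ}.$$

*Proof.* We find a large multiple of the identity in a matricization of the flux.

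*Step 1: the flux.* Let $F(x)=\int_0^xf$, and let $K_1,\dots,K_J$ be the intervals in $\mathcal D_{\ell_0}$. Integrating (1.1) gives $au'=A-F$, where
$$A=\frac{\sum_iP_i}{\sum_iG_i},\qquad G_i=J\int_{K_i}\frac{dx}a,\qquad P_i=J\int_{K_i}\frac Fa\,dx.$$
Both $G_i$ and $P_i$ depend only on the family $\omega_i$ of parameters attached to $K_i$ and its subintervals. These families are independent and identically distributed. Moreover, $G_i=G(\omega_i)$ with a function $G$ that does not depend on $i$ or $J$, and $\frac12\le G\le1/a_-$.

Write $y_i=y_{K_i}$ and $z_i=z_{K_i}$. Positivity of $\phi$ and $\chi$ gives $\partial_{y_i}G_i<0<\partial_{y_i}\partial_{z_i}G_i$. Integration by parts in the parameters then shows that
$$\gamma_1:=-\mathbb E[y_iG_i]>0,\qquad\gamma_2:=\mathbb E[y_iz_iG_i]>0.$$

The function $F$ is nonconstant and Hölder continuous with exponent $\frac12$. For large $J$, its maximum $F_+$ and minimum $F_-$ are attained in the closures of two distinct intervals, which we index by $+$ and $-$. Then $|P_\pm-F_\pm G_\pm|\le CJ^{-1/2}$.

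*Step 2: a diagonal matrix.* Arrange the other intervals in $J/2-1$ pairs $\pi=(i,i')$, and set
$$Y_0=\sqrt{3/2}\,(y_+-y_-),\qquad Y_\pi=\sqrt{3/2}\,(y_i-y_{i'}),\qquad Z_\pi=\sqrt{3/2}\,(z_i-z_{i'}).$$
Let $\kappa\le\frac14$ be a power of $\frac12$, to be fixed independently of $J$. For large $J$, the number $n=\kappa J$ is an integer. There are
$$N=\binom{J/2-1}n\ge(3\kappa)^{-n}$$
sets $S$ of $n$ pairs. The functions $Y_0\prod_{\pi\in S}Y_\pi$ of $y$ are orthonormal, and so are the functions $\prod_{\pi\in S}Z_\pi$ of $z$. Consider the $N\times N$ matrix
$$\mathbf M_{S,S'}=\mathbb E\Bigl[A\,Y_0\prod_{\pi\in S}Y_\pi\prod_{\pi\in S'}Z_\pi\Bigr].$$

Exchanging $\omega_+$ and $\omega_-$ changes the sign of $Y_0$ and preserves $P_i/\sum_lG_l$ for $i\ne\pm$. We may therefore replace $A$ by $(P_++P_-)/\sum_lG_l$. This function is invariant under the exchange of the two families in any pair $\pi$, whereas $Y_\pi$ and $Z_\pi$ change sign. Hence $\mathbf M_{S,S'}=0$ for $S\ne S'$.

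Using $1/x=\int_0^\infty e^{-tx}dt$ and independence, we obtain $\mathbf M=\mu\mathbf I$ with

$$\mu=\int_0^\infty E_0(t)^{J-2-2n}\,E_1(t)\,E_2(t)^n\,dt,\tag{5.2}$$

where
$$E_0=\mathbb E\,e^{-tG},\qquad E_1=\mathbb E\bigl[Y_0(P_++P_-)e^{-t(G_++G_-)}\bigr],\qquad E_2=\mathbb E\bigl[Y_\pi Z_\pi e^{-t(G_i+G_{i'})}\bigr].$$

*Step 3: the size of $\mu$.* We have
$$E_1(0)=-\sqrt{3/2}\,\gamma_1(F_+-F_-)+O(J^{-1/2}),\qquad|E_1'|\le C.$$
The function $E_2$ is independent of $J$, with $E_2(0)=0$ and $E_2'(0)=-3\gamma_2$. Thus there are $c_0,t_0>0$ such that, for all large $J$,
$$-E_1(t)\ge c_0,\qquad-E_2(t)\ge c_0t,\qquad0\le t\le t_0.$$

Let $2\kappa\le t_0$. The integrand in (5.2) has constant sign on $[0,t_0]$. Since $E_0(t)\ge e^{-t/a_-}$, its modulus on $[\kappa,2\kappa]$ is at least $c_0(c_1\kappa)^n$, with $c_1=c_0e^{-2/a_-}$. Since $G\ge\frac12$, its modulus is at most $Ce^{-tJ/2}$ for all $t$. Therefore
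$$|\mu|\ge c_0\kappa(c_1\kappa)^{\kappa J}-Ce^{-t_0J/2}.$$
If $\kappa|\ln(c_1\kappa)|\le t_0/4$, it follows that $|\mu|\ge\frac12c_0\kappa(c_1\kappa)^n$ for large $J$.

*Step 4: ranks.* Let $\tilde u=\sum_{l\le r}v_l(x,z)w_l(y)$ have error $\epsilon$. By Fubini's theorem, there is an $x$ with $\|u'(x)-\tilde u'(x)\|_{L_2(Y)}\le\epsilon$. Then $\tilde A=F(x)+a(x)\tilde u'(x)$ satisfies $\|A-\tilde A\|_{L_2(Y)}\le2\epsilon$.

As $a(x)$ is the sum of a function of $y$ and a function of $z$, the function $\tilde A$ is a sum of $2r+1$ separated terms. The matrix $\tilde{\mathbf M}$ formed from $\tilde A$ thus has rank at most $2r+1$. Take $r=\lfloor N/8\rfloor$. Bessel's inequality and the Eckart–Young theorem give
$$2\epsilon\ge\|\mu\mathbf I-\tilde{\mathbf M}\|_{\rm F}\ge|\mu|\sqrt{N-2r-1}.$$
For large $J$, and with $c',c''>0$ independent of $J$, we conclude that
$$r^se_r\ge c'N^{s+1/2}|\mu|\ge c''\bigl(c_13^{-s-1/2}\kappa^{1/2-s}\bigr)^{\kappa J}.$$
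Since $s>\frac12$, we can fix $\kappa$ so small that the conditions in Step 3 hold and the expression in parentheses is at least $2$. ∎

**Remark 13.** Let $d=1$ and $\frac12<s<\alpha$, and take the smooth data described after (5.1). By Theorem 10, forests of size $N$ achieve the uniform error $C(J/N)^s$. By Theorem 12, the same rate in the format (1.3) requires a constant $e^{cJ}$, even in mean square and even if only the rank $r$ is counted.

Declaring a fixed number of tail levels dominant does not change this. The proof applies with $z_i$ replaced by one of the remaining tail parameters, taken at the same relative position in each $K_i$.

## 6. Conclusion

For local multilevel coefficients with the regularity of Proposition 9, sums of hierarchical tensors attain every rate below the optimal one, $\alpha/d$, at a cost linear in the number of dominant parameters. The bounds on the ranks and on the number of trees need no spatial regularity. Theorem 12 explains why the variables are grouped by location: each dominant parameter interacts with the tail parameters in its own cell, and separating the two groups cuts all $J$ of these interactions.

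Our results are asymptotic in $\varepsilon$, and the constants of the construction are large and depend on the contrast. We have not shown that the number of trees or the exponent $\vartheta$ is optimal, and the proofs do not cover globally supported expansions. A practical adaptive solver would also need a way to recompress across different trees, for which inner products are not as readily available as for a single hierarchical tensor.
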